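# A Short Proof of the Piecewise Gamma Theorem for MDPs with Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that plans against a deadline needs the value of each state as a function of the remaining time. Marecki, Topol and Tambe showed that, for finitely many states and actions and exponential durations with a common rate, every iterate of value iteration is piecewise gamma. They also showed that convolution acts on each piece by a shift of coefficients, corrected at the breakpoints. Their argument combines a formula for repeated convolutions, a decomposition of coefficient vectors, and a separate integral calculation for the breakpoints. We replace all three by one comparison of derivatives. We also recover their bound on the number of iterations from a single geometric series.

**Categories and Subject Descriptors:** I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search—*dynamic programming*

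**General Terms:** Algorithms, Theory

**Keywords:** Markov Decision Process, Deadlines, Value Iteration, Piecewise Gamma Functions, Integrating Factor

## 1. INTRODUCTION

An autonomous vehicle seldom knows how long its next action will take, and its best choice often depends on how much time is left. A Markov decision process (MDP) for such a vehicle has a continuous state variable, so each Bellman update must convolve and maximize whole functions. Exact value iteration is practical only when some finitely described class of functions survives both operations.

Several such classes are known. Boyan and Littman [2] keep value functions piecewise linear, at the price of discrete durations. Li and Littman [5] admit continuous durations, but approximate by piecewise constant functions after every update. The CPH algorithm of Marecki, Topol and Tambe [7], developed further with Koenig [6], first reduces to exponential durations with one rate and then uses *piecewise gamma* functions. It rests on three statements in Section 4 of [7]: value iteration stays in this class, its updates can be performed on coefficient vectors, and convolution shifts the vector of a single gamma function. The last is Theorem 1 of [7]. We call the three together the piecewise gamma theorem.

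The proof in [7] convolves each piece as though it were valid from time zero, and then calculates a correction for the earlier pieces. In contrast, our proof never leaves the interval on which the piece is valid. After multiplication by $e^{\lambda t}$, convolution with the exponential density becomes integration. The earlier pieces can therefore affect only a constant of integration, and both the shift and the correction follow.

The theorem belongs to the authors of [7]; our contribution is the proof. Its tools are classical. The multiplier $e^{\lambda t}$ is the textbook integrating factor. Fearnley, Rabe, Schewe and Zhang [4] alternate integration and maximization of piecewise polynomials in a different iteration, for models where an action may be changed at any moment. Rabe and Schewe [9] use analyticity to keep the number of switching points finite, as we do. Truncating after a bounded number of exponential transitions is also standard [1, 7].

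## 2. ILLUSTRATIVE DOMAIN

Our example is part of the rover problem of [7]. Durations are exponential with rate $1$, and at most $4$ time units are available. Advancing from site 1 to site 2 earns $2$, and advancing from site 2 to site 3 earns $1$. Returning to base from any site earns $6$ and ends the mission. At site 2 the rover should return if time is short and advance otherwise. The value of site 2 thus has two pieces, and the update for site 1 has to convolve across the point where they meet.

## 3. CONTINUOUS STATE MDPS

### 3.1 Model

Let $S$ be a finite set of states, each with a finite nonempty set $A(s)$ of actions. Fix real numbers $\lambda,\Delta>0$, and let $t\in[0,\Delta]$ be the remaining time. Action $a$ leads from $s$ to $s'$ with probability $P(s'|s,a)$. Its duration has density $p(t)=\lambda e^{-\lambda t}$, independently of the past and of $s'$. It pays the real reward $R(s,a,s')$ if it finishes before the deadline; otherwise the process ends. A terminal state is modeled by a self-transition with reward zero.

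Write $(p\diamond f)(t)=\int_0^t p(t-y)f(y)\,dy$. Value iteration starts from $V^0_s=0$ and sets

$$
U^n_{s,a}=\sum_{s'\in S}P(s'|s,a)\bigl(R(s,a,s')+V^n_{s'}\bigr),
\qquad
V^{n+1}_s=\max_{a\in A(s)}\;p\diamond U^n_{s,a}.
\tag{1}
$$

This is ordinary backward induction, so $V^n_s(t)$ is the supremum over policies of the expected reward from the first $n$ actions. The corresponding supremum for the total reward is denoted by $V^*_s(t)$.

### 3.2 Notation

Put $E_k(t)=(\lambda t)^k/k!$, so that $E_0=1$ and $E_{k+1}'=\lambda E_k$. A *gamma function of length* $m\ge1$ is given by a vector of real coefficients:

$$
[c_1,\dots,c_m](t)=c_1-e^{-\lambda t}\sum_{k=2}^{m}c_kE_{k-2}(t).
$$

The function depends linearly on the vector, and adding a constant changes only $c_1$.

A function on $[0,\Delta]$ is *piecewise gamma* (PWΓ) of length $m$ if there are finitely many *breakpoints* $0=t_0<\dots<t_K=\Delta$ such that it equals a gamma function of length $m$ on each closed interval $[t_{j-1},t_j]$. Such a function is necessarily continuous.

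## 4. ANALYTICAL SOLUTION

Parts (i) and (ii) below are the two claims that open Section 4 of [7], with the cost in (ii) made explicit. Part (iii) is Theorem 1 of that paper.

**THEOREM 1.** *The following hold in the model of Section 3.1.*

*(i) For all $s\in S$ and $n\ge0$, the function $V^n_s$ is PWΓ of length $n+1$.*

*(ii) Suppose that the breakpoints of all the functions $V^n_{s'}$ together divide $[0,\Delta]$ into $K$ intervals. For each $s$ and $a$, the $K$ vectors of $p\diamond U^n_{s,a}$ can be computed with $O((n+1)K|S|)$ arithmetic operations and $O(K)$ evaluations of the exponential. The pieces of $V^{n+1}_s$ are obtained by selecting among these vectors, with new breakpoints only where two of the functions meet.*

*(iii) For all real $c_1,\dots,c_m$,*

$$
p\diamond[c_1,c_2,\dots,c_m]=[c_1,c_1,c_2,\dots,c_m].
$$

### 4.1 Value Function

We first show that convolution inserts one coefficient into a piece, whatever the function does elsewhere.

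**LEMMA 1.** *Let $f$ be continuous on $[0,\Delta]$ and equal to $[c_1,\dots,c_m]$ on a subinterval $J$. Then, for some constant $z$,*

$$
p\diamond f=[c_1,z,c_2,\dots,c_m]\quad\text{on }J.
$$

*If $0\in J$, then $z=c_1$.*

PROOF. The two functions

$$
e^{\lambda t}(p\diamond f)(t)=\int_0^t\lambda e^{\lambda y}f(y)\,dy
\qquad\text{and}\qquad
c_1e^{\lambda t}-\sum_{k=2}^m c_kE_{k-1}(t)
$$

both have derivative $\lambda e^{\lambda t}f(t)$ on $J$. Hence on $J$ the first equals the second minus a constant $z$. Dividing by $e^{\lambda t}$ gives the stated identity. If $0\in J$, then at $t=0$ this identity reads $0=c_1-z$. $\square$

PROOF OF THEOREM 1(iii). Take $J=[0,\Delta]$ in Lemma 1. Since $\Delta$ is arbitrary, the identity holds for all $t\ge0$. $\square$

PROOF OF THEOREM 1(i). We use induction, starting from $V^0_s=[0]$. Cut $[0,\Delta]$ at the breakpoints of all the $V^n_{s'}$, and let $J$ be one of the resulting closed intervals. Each $U^n_{s,a}$ is continuous, and by linearity it is a gamma function of length $n+1$ on $J$. By Lemma 1, each $p\diamond U^n_{s,a}$ is a gamma function of length $n+2$ on $J$.

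Gamma functions are analytic on the whole real line, so two distinct ones agree at only finitely many points of the compact interval $J$. Cut $J$ at these points, for every pair of actions whose functions are distinct. No difference of two of the functions changes sign between consecutive cuts. Thus a single action attains the maximum in (1) throughout each of the resulting closed intervals, and $V^{n+1}_s$ is PWΓ of length $n+2$. $\square$

### 4.2 Implementing Value Iteration

PROOF OF THEOREM 1(ii). On each of the $K$ intervals, average the vectors of the $V^n_{s'}$ with weights $P(s'|s,a)$, and add the expected reward to the first entry. This gives the vector $[c_1,\dots,c_{n+1}]$ of $U^n_{s,a}$ in $O((n+1)|S|)$ operations.

By Lemma 1, it remains to find the inserted coefficient $z$. Evaluating the lemma's identity at the left endpoint $b$ of the interval gives

$$
z=e^{\lambda b}(c_1-v)-\sum_{k=2}^{n+1}c_kE_{k-1}(b),
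\qquad\text{where } v=(p\diamond U^n_{s,a})(b).
\tag{2}
$$

Process the intervals from left to right. Then $v=0$ for the first, and for every later one $v$ is the value at $b$ of the piece just computed. By Horner's rule, finding $v$ and $z$ takes $O(n+1)$ operations and one exponential. The selection among actions is the one made in the proof of (i). $\square$

This is the same update as in CPH. The function $[c_1,z,c_2,\dots]$ equals $[c_1,c_1,c_2,\dots]+(c_1-z)e^{-\lambda t}$, so the "breakpoint smoothing factor" of [7] is exactly $c_1-z$.

In the rover example, $V^2_{site_2}$ is the maximum of $[6,6,0]$ for returning and $[7,7,6]$ for advancing. They cross at the positive root $b\approx2.918$ of $e^b=1+6b$ (given as $3.06$ in [7]). Adding the reward for advancing from site 1 gives $[8,6,0]$ on $[0,b]$ and $[9,7,6]$ on $[b,4]$. Convolution turns these into $[8,8,6,0]$ and $[9,z,7,6]$, where (2) yields $z=9+5b-3b^2\approx-1.96$.

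### 4.3 Extension to Phase-type Distributions

For other duration distributions, CPH fits phase-type distributions [8] and uniformizes them to a common rate. The result is a finite MDP that may have cycles and self-transitions. Auxiliary states with a single action can be used to keep the agent committed to an action in progress; see [3]. Section 3.1 permits all of these features, so our proofs apply to the resulting MDP. As in [7], the error of the fit is not part of the analysis.

### 4.4 Error Analysis

The number of iterations prescribed in [7] also has a short derivation. Let $R_{max}=\max|R(s,a,s')|$ and $q=1-e^{-\lambda\Delta}$.

**THEOREM 2.** *In the model of Section 3.1, for all $s\in S$, $t\in[0,\Delta]$ and $n\ge0$,*

$$
|V^*_s(t)-V^n_s(t)|\le R_{max}\,(e^{\lambda\Delta}-1)\,q^n .
$$

*If all rewards are nonnegative, then also $V^n_s\le V^*_s$.*

PROOF. Draw the independent durations in advance. The $k$th action pays only if each of the first $k$ durations is less than $\Delta$, an event of probability $q^k$. Under any policy, omitting the rewards after the $n$th action therefore changes the expected reward by at most

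$$
R_{max}\sum_{k>n}q^k=R_{max}\,(e^{\lambda\Delta}-1)\,q^n .
$$

The suprema over policies differ by no more than this. Omitting nonnegative rewards cannot increase the total. $\square$

For $R_{max}>0$, the error is thus at most $\epsilon>0$ whenever

$$
n\ge\log_q\frac{\epsilon}{R_{max}(e^{\lambda\Delta}-1)} .
$$

For nonnegative rewards, which the error analysis of [7] tacitly assumes, this is precisely the bound obtained there.

## 5. ALGORITHM

The proof of Theorem 1(ii) gives the CPH update for a state $s$ in the following form.

**Algorithm 1** UPDATE($s$)

```
1: for all a ∈ A(s) do
2:    v ← 0
3:    for all common intervals [b, b'], from left to right, do
4:       c ← vector of U(s,a) on [b, b']
5:       insert z from equation (2) as the second entry of c
6:       store c for action a on [b, b']
7:       v ← value of c at b'
8: return the upper envelope of the stored functions,
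   labeling each piece with its action
```

Line 8 requires the points where two gamma functions meet, which an implementation must locate numerically. Like the corresponding statements in [7], Theorems 1 and 2 concern the exact iterates. They do not bound the cost or error of this root finding, or the growth of $K$ with $n$.

## 6. COMPARISON OF PROOFS

The table sets the steps of the two proofs side by side.

| Step | Proof in [7] | Proof here |
|---|---|---|
| Repeated convolution of a constant | Incomplete gamma formula, taken as known | Not needed |
| Coefficient shift | Split the vector into constant vectors, apply that formula to each, and recombine | Lemma 1 |
| Convolution across breakpoints | Split and rescale the integral for three pieces, then continue the pattern | Lemma 1 again, for any number of pieces |
| Finitely many pieces after maximization | Left implicit | Analyticity |
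| Number of iterations | Poisson tails, monotonicity of their successive ratios, then a geometric series | A geometric series |

The later paper [6], as we recall it, arranges the argument as an induction through the stages of the Bellman update and retains a separate calculation of the breakpoint corrections. Our induction follows the same natural stages. We did not have the full text of [6], so the table refers only to [7].

## 7. SUMMARY

For finite MDPs with a deadline and exponential durations of a common rate, multiplication by $e^{\lambda t}$ turns the convolution in the Bellman update into integration. Integration shifts the coefficients of a gamma function, and the constant of integration is the breakpoint correction. Because distinct gamma functions meet only finitely often on a bounded interval, this proves the whole piecewise gamma theorem of [7]. The accompanying iteration bound follows because $k$ actions can finish in time only if each of them does.
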